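# Three Shared Markets Make Network Cournot Competition Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

In Network Cournot Competition, firms choose how much to sell in each market they can reach, and their production costs tie these choices together. For one market with a concave price and convex costs, Abolhassani, Bateni, Hajiaghayi, Mahini and Sawant compute an equilibrium by nested binary search. For several markets with coupled costs, their algorithm needs marginal revenue to be monotone. Recent hardness results without monotonicity use unboundedly many firms and shared markets.

We determine how far binary search extends, for nonincreasing concave prices, convex costs and bounded continuous quantities. With two shared markets and explicit polynomial data, an $\varepsilon$-equilibrium can be found in time polynomial in the input size and $\log(1/\varepsilon)$. With three shared markets the problem is PPAD-hard for exponentially small $\varepsilon$. This holds for two firms with strongly convex quadratic costs and fixed price functions, when each firm may also serve captive markets. For smooth, strongly convex black-box costs, $m\ge3$ markets and a fixed number $n\ge m$ of firms, we prove that randomized algorithms need $\Omega(\varepsilon^{-(m-2)/2})$ queries. A deterministic algorithm matches this bound up to a factor $O(\log^2(1/\varepsilon))$.

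## 1 Introduction

A supplier of gas or electricity may serve many regions and meet its rivals in only a few. Cournot's model describes each of these meetings: the suppliers choose quantities, and their total sets the price. The meetings cannot be analyzed separately, because delivering more to one region changes the cost of serving the others.

We call a market *shared* if at least two firms can reach it, and *captive* otherwise. With one shared market, an equilibrium can be found by guessing the total supply and correcting the guess by bisection. One might hope that each further shared market costs only one more level of bisection. We show that this is true for the second market and false for the third.

### 1.1 Example

Given a guess $z$ of the market totals, let each firm choose the quantities at which its marginal costs equal the marginal revenues $P_i(z_i)+P_i'(z_i)q_{ij}$. Let $T(z)$ be the resulting totals. A solution of $T(z)=z$ is an equilibrium. Consider three duopolies, the first two taken from [1].

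**Scenario 1.** There is one market with price $1-D$, and each firm has cost $q^2/2$. Then $T(z)=1-z$ on $[0,1]$, and bisection finds $z=1/2$.

**Scenario 2.** There are two markets with price $1-2D$, and each firm has cost $(q_1+q_2)^2/2$. Where quantities are positive, $T_2(z)=(1+z_1-3z_2)/2$. This decreases in $z_2$, so the guess $z_1$ determines $z_2$. One equation in one unknown remains, and a second bisection solves it.

**Scenario 3.** There are three markets with price $A-D^{159}/159$. Section 4 provides strongly convex quadratic costs for which $(1,1,1)$ is a fixed point of $T$, and the Jacobian of $z-T(z)$ there is
$$\begin{pmatrix}20&20&40\\20&20&40\\24&24&48\end{pmatrix}.$$
This matrix has rank one, so to first order the game has a whole plane of equilibria. We will write an arbitrary two-dimensional fixed point problem on this plane by small changes to the costs.

### 1.2 Related Work

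Abolhassani et al. [1] solve the network game by convex optimization when prices are linear, and by a complementarity method when marginal revenue is monotone. Their nested binary search for a single market is stated for integer quantities, and they note that it adapts to continuous ones. It needs no bound on the curvature of the price. Guessing the total supply is a classical device; see Szidarovszky and Yakowitz [14] and Novshek [13].

Costs that depend only on a firm's total output are easier. Bimpikis, Ehsani and İlkılıç [3] study the unique equilibrium in that model. Polynomial algorithms are due to Harks and Timmermans [10] for affine prices and quadratic costs, and to Hajiaghayi and Mahdavi [8] for concave polynomial prices and convex polynomial costs. For the related routing games on parallel links, Bhaskar and Lolakapuri [2] give an algorithm that is polynomial for any fixed number of links.

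The closest work is [8]. Using a curvature criterion of Harks [9], it classifies games with convex quadratic costs by the degree of the prices and the number of firms per market. Its PPAD-hardness results hold at constant accuracy and at the smallest possible degrees, and in these two respects they are stronger than ours. In its reductions, however, the numbers of firms and shared markets grow with the input. We reduce these numbers to two and three. Neither can be lowered unless PPAD has polynomial algorithms. Like [8], we exploit the fact that a change in total supply affects a large seller's marginal revenue more than a small seller's.

Query lower bounds for fixed points go back to Hirsch, Papadimitriou and Vavasis [11]. We use the randomized bound of Chen and Teng [5], the divide-and-conquer idea of Chen and Deng [4], and Mehta's hardness theorem for two-dimensional piecewise linear maps [12]. Evaluating a circuit inside an optimization problem by geometric scaling is an idea from [12] and from Fearnley, Goldberg, Hollender and Savani [6].

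### 1.3 Results and techniques

Throughout, prices are nonincreasing and concave, costs are convex, and quantities lie in $[0,1]$. A game is *$L$-regular* if its smoothness and strong convexity are controlled by a constant $L$ (see Section 2).

| Shared markets | Firms | Cost functions | Complexity of an $\varepsilon$-equilibrium |
|---|---|---|---|
| at most 2 | any number | explicit polynomials | polynomial in input size and $\log(1/\varepsilon)$ |
| 3, plus captive markets | 2 | explicit quadratics | PPAD-hard |
| 3 | 2 | regular, black box | $\Omega(\varepsilon^{-1/4})$ queries |
| fixed $m\ge3$ | fixed $n\ge m$ | regular, black box | $\tilde\Theta(\varepsilon^{-(m-2)/2})$ queries |

#### Few shared markets

The elimination in Scenario 2 always works, and it leaves a fixed point problem in dimension $m-1$. Standard tools then give the following.

**Theorem 1.**

(a) *If at most two markets are shared, and prices and costs are explicit polynomials, an $\varepsilon$-equilibrium can be computed in time polynomial in the input size and $\log(1/\varepsilon)$.*

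(b) *For fixed $L$ and a fixed network with $m\ge3$ shared markets, a deterministic algorithm finds an $\varepsilon$-equilibrium of any $L$-regular game with $O(\varepsilon^{-(m-2)/2}\log^2(1/\varepsilon))$ queries.*

#### Black-box costs

Our first main result says that no second dimension can be eliminated. We build a game with an $(m-1)$-dimensional sheet of equilibria, on which each firm can read the position from its own quantities. Each of $m-1$ firms then enforces one coordinate of a fixed point equation.

**Theorem 2.** *Fix $n\ge m\ge3$. There are constants $k,A,L$ with the following property. Consider $L$-regular games in which $n$ firms all serve the same $m$ markets, each with price $A-D^k/k$. Any randomized algorithm that finds an $\varepsilon$-equilibrium of every such game with probability at least $2/3$ needs $\Omega(\varepsilon^{-(m-2)/2})$ queries. For $n=2$ and $m=3$, the same holds with $k=159$ and the bound $\Omega(\varepsilon^{-1/4})$.*

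#### Cournot duopoly

Our second main result removes the black box. A firm with a quadratic cost can be made to evaluate a circuit through its sales in captive markets.

**Theorem 3.** *There are constants $A,\gamma>0$ for which computing an $\varepsilon$-equilibrium, with $\varepsilon$ given in binary, is PPAD-hard under all of the following restrictions.*

1. *There are two firms and three shared markets, each with price $A-D^{159}/159$.*
2. *All other markets are captive and have price $A-\gamma D$.*
3. *Both costs are quadratic and nondecreasing on the strategy sets, with Hessian eigenvalues between two absolute positive constants.*

We have not optimized the degrees of the prices. The exact query exponent for $2\le n<m$ remains open.

## 2 Notations

Firm $j\in\{1,\dots,n\}$ chooses a quantity $q_{ij}\in[0,1]$ for each market $i$ adjacent to it in a bipartite graph. Its strategy $s_j$ is the vector of these quantities. With $D_i=\sum_jq_{ij}$, its profit is
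$$\pi_j(q)=\sum_iP_i(D_i)q_{ij}-c_j(s_j).$$
The shared markets are $1,\dots,m$, and we put $d=m-1$. Each $P_i$ is twice continuously differentiable on $[0,n]$, and each $c_j$ is continuously differentiable. Revenue is concave in $s_j$, so $\pi_j$ is $\mu$-strongly concave in $s_j$ whenever $c_j$ is $\mu$-strongly convex.

A profile is an *$\varepsilon$-equilibrium* if no firm can gain more than $\varepsilon$ by changing its strategy. The vector $F(q)$ has entries $-\partial\pi_j/\partial q_{ij}$, and $F_j$ is the block of firm $j$. Unmarked norms are Euclidean.

An *explicit* polynomial has rational coefficients in binary and exponents in unary. In the *black-box* model the prices are known, and a query at a profile returns all $c_j(s_j)$ and $\nabla c_j(s_j)$. A game is *$L$-regular* if

- $|P_i|,|P_i'|,|P_i''|\le L$ on $[0,n]$;
- each $c_j$ is $(1/L)$-strongly convex; and
- each $\nabla c_j$ is $L$-Lipschitz and has norm at most $L$.

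Adding $A$ to every price and $A\sum_iq_{ij}$ to every cost $c_j$ changes no profit. We therefore describe the hard games with $A=0$. Their costs have uniformly bounded partial derivatives, so one constant $A$ then makes all prices positive and all costs nondecreasing on the feasible set.

## 3 Algorithm for few shared markets

In this section we reduce the game to a fixed point problem in dimension $d$. Assume for now that the costs are $\mu$-strongly convex and that $|P_i'|,|P_i''|\le L$. For $z\in[0,n]^m$, let $s_j(z)$ maximize the $\mu$-strongly concave function
$$\Phi_j(s_j;z)=\sum_{i\le m}\Big(P_i(z_i)q_{ij}+\tfrac12P_i'(z_i)q_{ij}^2\Big)+\sum_{i>m}P_i(q_{ij})q_{ij}-c_j(s_j),$$
where both sums run over the markets of firm $j$. Let $q(z)$ be the resulting profile and $T(z)\in[0,n]^m$ its totals in the shared markets. Put $K=\max\{1,2nL\sqrt m/\mu\}$. Proofs of all lemmas are in Appendix B.

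**Lemma 1.** *The map $T$ is $K$-Lipschitz in the maximum norm, and $T_m$ is nonincreasing in $z_m$. If $\|T(z)-z\|_\infty\le\delta$, then $q(z)$ is a $(2mL^2\delta^2/\mu)$-equilibrium.*

For $x\in[0,n]^d$, the function $z_m-T_m(x,z_m)$ increases with slope at least one. It therefore has a unique zero $\zeta(x)\in[0,n]$, and
$$|z_m-\zeta(x)|\le|z_m-T_m(x,z_m)|.\tag{1}$$
By (1), $\zeta$ is $K$-Lipschitz. Hence $S(x)=(T_i(x,\zeta(x)))_{i\le d}$ is a $K^2$-Lipschitz map of $[0,n]^d$ to itself.

**Algorithm 1.** Compute an $\varepsilon$-equilibrium.

1. Take the largest power of two $\delta\le1$ with $18mL^2\delta^2/\mu\le\varepsilon/2$. Take the smallest power of two $N$ with $n/N\le\delta/K^2$. Use the standard triangulation of the grid of mesh $n/N$ on $[0,n]^d$.
2. When the label of a grid point $x$ is needed, approximate $\zeta(x)$ by bisection and compute $\hat S(x)\in[0,n]^d$ within $\delta$ of $S(x)$. The label is the least $i$ with $x_i>0$ and $\hat S_i(x)\le x_i$, or $0$ if there is none.
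3. Starting from the whole cube, repeatedly halve a longest side. Keep a half with an odd number of simplices that carry all $d+1$ labels.
4. In the last cell, let $x$ be the vertex labelled $0$ of such a simplex. Return a close approximation of $q(x,\zeta(x))$.

**Proof of Theorem 1.** Label $i\ge1$ is absent from the face $x_i=0$, and label $0$ is absent from every face $x_i=n$. By Sperner's lemma, the number of fully labelled simplices is odd. In any sub-box, this number has the same parity as the number of boundary facets labelled $\{0,\dots,d-1\}$. So Step 3 needs only boundary labels. Summing over the halvings gives $O(N^{d-1})$ labels for fixed $d\ge2$, and $O(\log N)$ labels for $d=1$.

The final vertex satisfies $\hat S_i(x)\ge x_i$ for all $i$. Comparing it with the vertex labelled $i$ gives
$$-\delta\le S_i(x)-x_i\le\delta+(K^2+1)n/N\le3\delta.$$
By Lemma 1, $q(x,\zeta(x))$ is an $\varepsilon/2$-equilibrium. Profits are Lipschitz, so a sufficiently close approximation is an $\varepsilon$-equilibrium.

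The ellipsoid method [7] approximates $q(z)$ and $T(z)$ within $\kappa$ using $O(\log(1/\kappa))$ queries in the setting of (b). For explicit data it takes time polynomial in the input size and $\log(1/(\mu\kappa))$. These errors do not harm the bisection. If a computed residual exceeds $\kappa$ in absolute value, its sign is correct. Otherwise (1) places the current point within $2\kappa$ of $\zeta(x)$.

In (b) we have $N=O(\varepsilon^{-1/2})$. Each label, and the final approximation, costs $O(\log^2(1/\varepsilon))$ queries.

In (a) we may assume $m=2$ by adding empty markets to the list of shared ones. Add $\varepsilon\|s_j\|^2/(2E)$ to each cost, where $E$ is the number of edges. This makes the costs $(\varepsilon/E)$-strongly convex and changes the gain from any deviation by at most $\varepsilon/2$. Now run the algorithm with accuracy $\varepsilon/2$. All Lipschitz constants and required accuracies have polynomial bit length. ∎

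## 4 Cournot games with a sheet of equilibria

In this section we construct the games on which both lower bounds rest. We first pass from approximate equilibria to first-order conditions. We then confine the solutions of these conditions to a small region, and finally describe them there.

**Lemma 2.** *Suppose the costs are $\mu$-strongly convex. Let $\hat q$ be an $\varepsilon$-equilibrium, and let $q$ consist of the firms' best replies to $\hat q$. There is a vector $\omega$, zero on captive edges, such that $\langle F(q)+\omega,q'-q\rangle\ge0$ for all feasible $q'$. Moreover $\|q-\hat q\|+\|\omega\|\le C\sqrt{\varepsilon/\mu}$, where $C$ depends only on $n$ and the prices of the shared markets.*

### 4.1 Base games

Let all $n$ firms serve all $m$ markets, with price $P(D)=-D^k/k$. We treat two cases, each with a small parameter $r>0$.

- **Case I:** $n=m\ge3$. We put $r_*=0$.
- **Case II:** $n=2$, $m=3$ and $k=159$. We put $r_*=r^2$.

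A *base game* consists of a profile $\bar q$ with entries in $(0,1)$, and twice continuously differentiable, strongly convex costs $c_j^0$. We require that

- all marginal profits vanish at $\bar q$, and all market totals there equal $1$;
- in each market $i$, the firms $j\ne i$ have a common quantity $\bar q_{ij}$, and firm $i$, if it exists, has at most this quantity.

Write $\xi=q-\bar q$, and let $\xi_j$ be the block of firm $j$. To $c_j^0$ we add a *wall*
$$\tfrac\Lambda2\operatorname{dist}\big(\xi_{jj},[-r_j,r_j]\big)^2,\qquad 0<r_j\le m^2r.$$
Its derivative $b_j$ is zero when $|\xi_{jj}|\le r_j$ and has the sign of $\xi_{jj}$ otherwise.

Let $F^r$ denote the vector $F$ of the game with walls. We call $q$ *$p$-stationary* if $\langle F^r(q)+p,q'-q\rangle\ge0$ for all feasible $q'$. The vector $p$ will account for further changes to the costs and for approximation errors.

**Lemma 3.** *For each base game there are an integer $\Lambda>0$ and a constant $C$, both independent of $r$, such that every $p$-stationary profile satisfies $\|\xi\|\le C(r+\|p\|)$.*

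We always use this $\Lambda$.

### 4.2 Reading a position from one's own quantities

In the next lemma, $t_j$ is firm $j$'s reading of the position on the sheet, and $\rho_j$ measures how far the firm has left the sheet. The lemma says that pushes along the directions $\nabla\rho_j$ cannot balance one another. At a stationary profile each push must nearly vanish, and all readings must nearly agree.

**Lemma 4.** *In each case there are a base game (with $k$ depending only on $m$), constants $r_0,\alpha_0,C>0$, radii $r_j$ proportional to $r$, and linear maps*
$$\rho_j=\rho_j(\xi_j)\in\mathbb R,\qquad t_j=t_j(\xi_j)=(t_{1j},\dots,t_{dj})\in\mathbb R^d\qquad(j\le d)$$
*with the following property. Let $r\le r_0$, let $q$ be $p$-stationary, and let $w_1,\dots,w_d,\eta$ satisfy*

1. *$|w_j|\le r$ and $0\le\eta\le r$;*
2. *$w_jt_{jj}\ge0$ whenever $|t_{jj}|>r$;*
3. *$\|p_j-w_j\nabla\rho_j\|\le\alpha_0|\rho_j|+\eta$ for $j\le d$, and $\|p_j\|\le\eta$ for $j>d$.*

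*Then for all $j\le d$,*
$$|w_j|+|\rho_j|+\|t_j-t_1\|\le C(\eta+r_*).\tag{2}$$
*In Case II the costs $c_j^0$ are quadratic, all data are rational, and $r_j=r$.*

## 5 Lower bound for black-box cost functions

In this section we prove Theorem 2. We smooth a discrete fixed point problem and place its $j$-th coordinate in the cost of firm $j$. All constants are independent of $N$, $r$, $\varepsilon$ and the discrete instance.

Let $f$ be a discrete Brouwer function on $\{1,\dots,N\}^d$, as defined in Appendix A. Extend it to $\mathbb Z^d$ by clipping each coordinate of the argument to $[1,N]$. Fix a smooth $\psi\ge0$, supported in $(-1,1)$, whose integer translates sum to one. Set
$$V(x)=\sum_{a\in\mathbb Z^d}f(a)\prod_{i\le d}\psi(x_i-a_i).$$

**Lemma 5.** *We have $\|V\|_1\le1$, and the first two derivatives of $V$ are bounded by constants. Also $V_j(x)\le0$ if $x_j\ge N$, and $V_j(x)\ge0$ if $x_j\le1$. If $\|V(x)\|_1<1$, then rounding each coordinate of $x$ up or down in some way gives a zero of $f$.*

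**Proof of Theorem 2.** Take the game of Lemma 4, using Case II for the duopoly. If $n>m$, use Case I for the first $m$ firms and give each other firm the cost $\sum_iq_{ij}+\|s_j\|^2$. The best reply of such a firm is always zero, so it is absent from the profile $q$ of Lemma 2.

Put $h=r/N$ and $x(t)=t/h+\frac{N+1}2\mathbf 1$. For $j\le d$, add to the cost of firm $j$ the function
$$\varphi_j(\xi_j)=-\alpha h^2\arctan(\rho_j/h)\,V_j(x(t_j)).$$
Its gradient has norm $O(\alpha h)$ and its Hessian has norm $O(\alpha)$. For a small constant $\alpha\le1$, the game is therefore $L$-regular with $L$ constant. A query to the game can be answered with at most $d2^d$ queries to $f$.

Since $|\arctan y|\le|y|$, we have
$$\nabla\varphi_j=w_j\nabla\rho_j+O(\alpha|\rho_j|),\qquad w_j=-\frac{\alpha h\,V_j(x(t_j))}{1+(\rho_j/h)^2}.$$
Fix $\alpha$ so small that the error term has norm at most $\alpha_0|\rho_j|$. Clearly $|w_j|\le r$. If $t_{jj}>r$, the $j$-th coordinate of $x(t_j)$ exceeds $N$, so $w_j\ge0$. Likewise $w_j\le0$ if $t_{jj}<-r$.

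Suppose that
$$\sqrt\varepsilon+r_*\le\beta h\tag{3}$$
for a small constant $\beta$. Let $\hat q$ be an $\varepsilon$-equilibrium, and take $q$ and $\omega$ from Lemma 2. Then $q$ is $p$-stationary with $p_j=\nabla\varphi_j+\omega_j$, where $\varphi_j=0$ for $j>d$. Lemma 4 applies with $\eta=O(\sqrt\varepsilon)$ and gives
$$|w_j|+|\rho_j|+\|t_j-t_1\|=O(\beta h).$$
For small $\beta$ we get $|\rho_j|\le h$, and hence $|V_j(x(t_j))|=O(\beta/\alpha)$.

Let $\hat t$ be the value of $t_1$ at $\hat q$. Then $\|x(\hat t)-x(t_j)\|=O(\beta)$ for every $j\le d$. So $\|V(x(\hat t))\|_1<1$ once $\beta$ is small enough. By Lemma 5, another $2^d$ queries find and verify a zero of $f$, which we clip back to the original grid.

Repeat the algorithm until this succeeds, which takes at most $3/2$ runs in expectation. By Theorem A, the algorithm needs $\Omega(N^{d-1})$ queries.

It remains to satisfy (3). In Case I take $r=r_0$ and $N=\lfloor\beta r_0/\sqrt\varepsilon\rfloor$. This gives the bound $\Omega(\varepsilon^{-(m-2)/2})$. In Case II take $N=\lfloor\beta\varepsilon^{-1/4}/2\rfloor$ and $r=\beta/(2N)$. Then $\sqrt\varepsilon\le r^2=\beta h/2$, and the bound is $\Omega(\varepsilon^{-1/4})$. ∎

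## 6 Hardness for Cournot duopoly

In this section we prove Theorem 3. We use Case II of Lemma 4 and replace $\varphi_j$ by a quadratic function of $\xi_j$ and of sales in captive markets.

### 6.1 Evaluating a circuit in captive markets

Let $f$ be an instance of the problem in Theorem B, rescaled to map $[-1,1]^2$ to itself. Let $\bar x$ be the point of this square nearest to $x\in\mathbb R^2$. In this section, put
$$V(x)=f(\bar x)-\bar x.$$
Then $|V_j|\le2$, and $x_jV_j(x)\le0$ when $|x_j|\ge1$. The circuit gives a Lipschitz constant $K_V$ for $V$ of polynomial bit length.

Write $a^+=\max\{a,0\}$. Since $\max\{a,b\}=b+(a-b)^+$, each $V_j$ is computed by a program $a_1,\dots,a_\ell$ of polynomial size. Here $a_l$ is an affine function of $x$ and $a_1^+,\dots,a_{l-1}^+$, and $a_\ell=V_j(x)$. We pad both programs to the same length and modify them in two steps.

1. Replace each $a_l$ by $\theta^la_l$, where $0<\theta\le1/2$. This multiplies every coefficient by a factor of at most $\theta$.
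2. Multiply the constant terms by $r\le1$, and use $t_j(\xi_j)$ as the input.

By positive homogeneity, the output is now $\theta^\ell rV_j(t_j/r)$. Given a small constant $\alpha\le1$, choose $\theta$ so that the absolute values of all coefficients in each program, including constant terms, sum to at most $\alpha$. This choice can be made independently of $r$ and with polynomial bit length.

Give firm $j$ captive markets with price zero and quantities $U=(u_l,u_l')_{l\le\ell}$. Substitute $u_l$ for $a_l^+$ throughout the program. Each $a_l$ becomes an affine function of $(\xi_j,U)$, with $|a_l|\le1$ on the strategy set. Define
$$\Psi_j=\sum_{l\le\ell}\Big(\tfrac12(u_l-u_l'-a_l)^2+u_lu_l'\Big),\qquad\varphi_j=\Psi_j-\rho_ja_\ell.$$

**Lemma 6.** *Let $\alpha$ be a sufficiently small absolute constant. The Hessian of $\varphi_j$ is within $O(\alpha)$, in operator norm, of the Hessian of $\frac12\|U\|^2$. If $U$ minimizes $\varphi_j(\xi_j,\cdot)$ over $[0,1]^{2\ell}$, then*
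$$\|\nabla_{\xi_j}\varphi_j-w_j\nabla\rho_j\|\le\alpha_0|\rho_j|,\qquad\text{where }w_j=-\theta^\ell rV_j(t_j/r).$$

### 6.2 Proof of correctness

**Proof of Theorem 3.** Give firm $j$ two more captive markets with price zero and quantities $v,v'$. Let its cost be
$$c_j=c_j^0+\tfrac\Lambda2\big[(\xi_{jj}-r+v)^2+(\xi_{jj}+r-v')^2\big]+\varphi_j.$$
The first two terms have a fixed positive definite Hessian in $(\xi_j,v,v')$. By Lemma 6, for small $\alpha$ the Hessian eigenvalues of $c_j$ lie between absolute positive constants. The bound on the program's coefficients also bounds all partial derivatives of $c_j$ by an absolute constant.

Set $\varepsilon=r^4$. Let $\hat q$ be an $\varepsilon$-equilibrium, and take $q$ and $\omega$ from Lemma 2. In a best reply, the captive quantities minimize the cost given $\xi_j$. So $U$ is as in Lemma 6, and
$$v=(r-\xi_{jj})^+,\qquad v'=(\xi_{jj}+r)^+.$$
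These values lie in $[0,1]$ for small $r$, because $0<\bar q_{jj}<1$. At these values, the partial derivative of the middle term with respect to $\xi_{jj}$ is exactly the wall derivative $b_j$.

Thus the shared part of $q$ is $p$-stationary with $p_j=\nabla_{\xi_j}\varphi_j+\omega_j$. The numbers $w_j$ of Lemma 6 satisfy the hypotheses of Lemma 4 with $\eta=O(r^2)$. Let $\hat t$ be the value of $t_1$ at $\hat q$. From (2) and Lemma 2,
$$\theta^\ell r\,|V_j(t_j/r)|=O(r^2),\qquad\|t_j-\hat t\|=O(r^2).$$
Therefore
$$\|V(\hat t/r)\|_\infty=O\big(r(\theta^{-\ell}+K_V)\big).$$
Choose $r$ of polynomial bit length, small enough for the preceding steps and for this bound to be at most the tolerance $\varepsilon_0$ of Appendix A. Then $\hat q$ yields an exact fixed point of $f$ in polynomial time.

Finally, replace each captive price by $-\gamma D$, and subtract $\gamma$ times the square of each captive quantity from its owner's cost. Profits do not change, and a small constant $\gamma$ preserves the Hessian bounds. Adding the constant $A$ of Section 2 completes the reduction. ∎

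On these games the constants $\mu$ and $K$ of Section 3 are absolute, so Algorithm 1 runs in time polynomial in the input size and $1/\varepsilon$. Theorem 3 therefore cannot hold for inverse polynomial $\varepsilon$ unless PPAD has polynomial algorithms.

## A Theorems of Chen and Teng and of Mehta

A *discrete Brouwer function* is a map $f:\{1,\dots,N\}^d\to\{0,\pm e_1,\dots,\pm e_d\}$ with two properties. First, $a+f(a)$ always lies in the grid. Second, $\|f(a)-f(a')\|_\infty\le1$ whenever $\|a-a'\|_\infty\le1$. Every such function has a zero.

**Theorem A** ([5, Theorem 2.2]). *For fixed $d\ge2$, a randomized algorithm that finds a zero of every discrete Brouwer function makes $\Omega(N^{d-1})$ expected queries in the worst case.*

**Theorem B** ([12, Theorem 14]). *It is PPAD-hard to find a fixed point of a map $f:[0,1]^2\to[0,1]^2$ given by a circuit with rational constants and gates for addition, maximum and multiplication by a rational constant.*

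In Theorem B it suffices to find $x$ with $\|f(x)-x\|_\infty\le\varepsilon_0$, for a suitable $\varepsilon_0=2^{-\mathrm{poly}}$. Indeed, fix the outcome of every maximum gate as it is at $x$. Minimizing $\|f(y)-y\|_\infty$ over the points $y$ consistent with these outcomes is a linear program of polynomial size. Its optimum is at most $\varepsilon_0$ and has polynomially bounded bit length, so it is zero.

## B Missing proofs

### B.1 Missing proofs of Section 3

**Proof of Lemma 1.** Replacing $z$ by $z'$ changes the $i$-th coordinate of $\nabla\Phi_j$ by at most $2L|z_i-z_i'|$ for $i\le m$. It leaves the other coordinates unchanged. Let $s=s_j(z)$ and $s'=s_j(z')$. The two optimality conditions and strong concavity give
$$\mu\|s'-s\|^2\le\langle\nabla\Phi_j(s;z')-\nabla\Phi_j(s;z),\,s'-s\rangle.\tag{4}$$
Hence $\|s'-s\|\le2L\sqrt m\,\|z'-z\|_\infty/\mu$. Summing over the firms proves the Lipschitz bound.

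If $z'$ arises from $z$ by increasing $z_m$, the gradient difference in (4) is supported on market $m$. It is nonpositive, because $P_m$ and $P_m'$ are nonincreasing. So (4) rules out an increase of $q_{mj}$.

Finally, at $q(z)$ we have $\nabla_{s_j}\pi_j=\nabla\Phi_j(s_j(z);T(z))$. This is within $2L\sqrt m\,\delta$ of $\nabla\Phi_j(s_j(z);z)$, whose inner product with any feasible move $y$ is nonpositive. The move therefore gains at most
$$2L\sqrt m\,\delta\|y\|-\tfrac\mu2\|y\|^2\le2mL^2\delta^2/\mu.\qquad∎$$

### B.2 Missing proofs of Section 4

**Proof of Lemma 2.** Strong concavity gives $\frac\mu2\|s_j-\hat s_j\|^2\le\varepsilon$. Put $\omega_j=F_j(s_j,\hat q_{-j})-F_j(q)$. The stated inequality is the sum of the optimality conditions of the best replies. The cost terms and captive terms cancel in $\omega_j$, and the remaining terms are $O(\|q-\hat q\|)$. ∎

For the next two proofs, put $y_i=D_i-1=\sum_j\xi_{ij}$, and let
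$$g(D,x)=-P(D)-xP'(D)=D^k/k+xD^{k-1}.$$
Note that $\partial_xg(1,x)=1$ and $\partial_Dg(1,x)=1+(k-1)x$.

**Proof of Lemma 3.** Let the integer $L_0$ bound $\partial_Dg$ on $[0,n]\times[0,1]$, and put $\Lambda=2L_0$. Let the costs $c_j^0$ be $\mu$-strongly convex. Take $q'=\bar q$ in the definition of stationarity and use $F^r(\bar q)=0$. This gives
$$\mu\|\xi\|^2+\sum_jb_j\xi_{jj}+\sum_{i,j}\xi_{ij}\big(g(D_i,q_{ij})-g(1,\bar q_{ij})\big)\le\|p\|\|\xi\|.$$

Fix a market $i$. Let $x=\xi_{ii}$, or $x=0$ if there is no firm $i$. The difference $g(D_i,\bar q_{ij})-g(1,\bar q_{ij})$ has a common value $G$ for all $j\ne i$. For $j=i$ it has a value $G'$ between $0$ and $G$. Also $G$ has the sign of $y_i$, and $|G|\le L_0|y_i|$. The contribution of market $i$ to the last sum is
$$D_i^{k-1}\sum_j\xi_{ij}^2+y_iG-x(G-G')\ \ge\ |G|(|y_i|-|x|)\ \ge\ -L_0x^2.$$

If $|\xi_{jj}|\ge2r_j$, then $b_j\xi_{jj}\ge L_0\xi_{jj}^2$. So in all cases $b_j\xi_{jj}-L_0\xi_{jj}^2\ge-4L_0r_j^2$. We conclude that $\mu\|\xi\|^2\le4L_0\sum_jr_j^2+\|p\|\|\xi\|$, which proves the lemma. ∎

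**Proof of Lemma 4.** We begin with two reductions that apply once the base game and the linear maps are fixed.

Hypotheses 1 and 3 give $\|p\|=O(r+\alpha_0\|\xi\|)$. For small $\alpha_0$, Lemma 3 then gives $\|\xi\|=O(r)$. For small $r_0$ the profile is interior, and so
$$F^r(q)+p=0.\tag{5}$$

Put $\eta'=\eta+\alpha_0\max_{j\le d}|\rho_j|$. It suffices to prove (2) with $\eta'$ in place of $\eta$ and with $C$ independent of $\alpha_0$. Taking $\alpha_0\le1/(2C)$ then absorbs the extra term.

In both constructions below, $b_j$ vanishes for $|t_{jj}|\le r$ and otherwise has the sign of $t_{jj}$, for each $j\le d$. Hypothesis 2 therefore gives
$$w_jb_j\ge0.\tag{6}$$

**Case I: construction.** Let $k$ be a large integer, and set
$$\bar q_{jj}=\frac1{k-1},\qquad\bar q_{ij}=\frac{k-2}{(k-1)d}\quad(i\ne j).$$
Then $\partial_Dg(1,\bar q_{ij})$ equals $2$ for $i=j$, and equals $W:=1+(k-2)/d$ otherwise.

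Introduce coordinates $\tau_{ij}$ by $\xi_{ij}=\vartheta_{ij}\tau_{ij}$, where $\vartheta_{jj}=m$ and $\vartheta_{ij}=-1$ for $i\ne j$. For all $j\le m$, put
$$\rho_j=\sum_{i\le m}\tau_{ij},\qquad t_j=(\tau_{1j},\dots,\tau_{dj}).$$
Take $r_j=mr$ for $j\le d$, and $r_m=mdr$.

Define functions $C_{ij}$ on a small interval $[-\tau_0,\tau_0]$ by
$$C_{ij}'(\tau)=-\vartheta_{ij}\,g(1+\tau,\ \bar q_{ij}+\vartheta_{ij}\tau).$$
Extend them to $\mathbb R$ by keeping the second derivative constant beyond each endpoint. With $M=m(m+2)$, we have $C_{jj}''(0)=-M$ and $C_{ij}''(0)=W-1$ for $i\ne j$. Choose $\tau_0$ so that the second derivatives stay within $1$ of these values. Set
$$c_j^0=\sum_iC_{ij}(\tau_{ij})+\tfrac\Gamma2\rho_j^2,\qquad\Gamma=2(M+2).$$

For every $x\in\mathbb R^m$ we have $x_j^2\le2(\sum_ix_i)^2+2d\sum_{i\ne j}x_i^2$. Hence, if $W\ge d\Gamma+3$, the Hessian form of $c_j^0$ in the coordinates $\tau$ is at least
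$$(W-2)\sum_{i\ne j}x_i^2-(M+1)x_j^2+\Gamma\Big(\sum_ix_i\Big)^2\ge\|x\|^2.$$
All marginal profits vanish at $\bar q$, so this is a base game. They also vanish at every nearby profile with $\tau_{ij}=y_i$ for all $i,j$ and $\sum_iy_i=0$. These profiles form the sheet of equilibria.

**Case I: analysis.** Put $w_m=0$, $\lambda_j=\Gamma\rho_j+w_j$ and $\Delta_{ij}=y_i-\tau_{ij}$. By the mean value theorem,
$$g(1+y_i,q_{ij})-g(1+\tau_{ij},q_{ij})=W_{ij}\Delta_{ij}.$$
If $r_0$ is small enough in terms of $k$, then $|\tau_{ij}|\le\tau_0$, $|W_{jj}|\le3$, and $W_{ij}\ge W/2$ for $i\ne j$. Multiplying entry $(i,j)$ of (5) by $\vartheta_{ij}$ gives
$$|W_{ij}\Delta_{ij}-\lambda_j|\le\eta'\quad(i\ne j),\qquad|mW_{jj}\Delta_{jj}+\lambda_j+mb_j|\le m\eta'.\tag{7}$$
The identity $y_i=m\tau_{ii}-\sum_{j\ne i}\tau_{ij}$ says that $m\Delta_{ii}=\sum_{j\ne i}\Delta_{ij}$. So $\Delta:=\max_{i,j}|\Delta_{ij}|$ satisfies
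$$\Delta\le\frac2W\Big(\max_j|\lambda_j|+\eta'\Big).\tag{8}$$

For the rest of this case, constants depend on $m$ but not on $k$. Put $Z=\Delta+\eta'$ and $\sigma=\sum_iy_i$. Since $|\rho_j-\sigma|\le m\Delta$, the second part of (7) gives a constant $\kappa$ with
$$|\Gamma\sigma+w_j+mb_j|\le\kappa Z\qquad(j\le m).\tag{9}$$

We claim that $\sigma=O(Z)$. Suppose $\Gamma\sigma>\kappa Z$. Then $w_j+mb_j<0$ for all $j$. For $j=m$ this forces $\tau_{mm}<-dr$. For $j\le d$ it forces $\tau_{jj}\le r$, since otherwise $w_j$ and $b_j$ are both nonnegative. Hence
$$0<\sigma=\sum_j(\tau_{jj}+\Delta_{jj})\le m\Delta.$$
The case $\Gamma\sigma<-\kappa Z$ is symmetric, and the claim follows.

Now (6) and (9) give $w_j=O(Z)$. Also $\rho_j=O(Z)$, so $\max_j|\lambda_j|\le\kappa'Z$ for a constant $\kappa'\ge1$. Fix $k$ so that $W\ge\max\{4\kappa',d\Gamma+3\}$. Then (8) gives $\Delta\le(\Delta+\eta')/2+\eta'/2$, so $\Delta\le2\eta'$. Since $|\tau_{ij}-\tau_{i1}|\le2\Delta$, this proves (2).

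**Case II: construction.** Let the firms' base strategies be $(15,143,79)/158$ and $(143,15,79)/158$. The diagonal matrices with entries $\partial_Dg(1,\bar q_{ij})$ are
$$W_1=16\operatorname{diag}(1,9,5),\qquad W_2=16\operatorname{diag}(9,1,5).$$
Put
$$G_1=\frac1{16}\begin{pmatrix}10&2&6\\2&1&2\\6&2&4.7\end{pmatrix},\qquad G_2=\frac1{16}\begin{pmatrix}1&2&2\\2&10&6\\2&6&4.7\end{pmatrix}.$$
The matrix $16G_1$ has leading principal minors $10,\ 6,\ 1/5$ and trace $15.7$. The matrix $G_2$ arises from $G_1$ by swapping the first two indices. So all eigenvalues of $G_j$ lie in $(0,1)$, and the costs
$$c_j^0=-\sum_ig(1,\bar q_{ij})\xi_{ij}+\tfrac12\xi_j^{\mathsf T}(G_j^{-1}-I)\xi_j$$
define a base game. With $\nu=(1,1,2)^{\mathsf T}$, direct multiplication gives
$$I+G_1W_1+G_2W_2=I+\begin{pmatrix}10&18&30\\2&9&10\\6&18&23.5\end{pmatrix}+\begin{pmatrix}9&2&10\\18&10&30\\18&6&23.5\end{pmatrix}=\begin{pmatrix}20\\20\\24\end{pmatrix}\nu^{\mathsf T}.\tag{10}$$

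Let $y^j=-W_j^{-1}G_j^{-1}\xi_j$, which is firm $j$'s estimate of $y$. Take $r_j=r$, and define
$$\rho_j=-\nu^{\mathsf T}y^j,\qquad t_1=(\xi_{11},\ 5y^1_2-3y^1_1),\qquad t_2=(5y^2_1-3y^2_2,\ \xi_{22}).$$

**Case II: analysis.** Write $\approx$ for equality up to $O(\eta'+r^2)$. Since $\|\xi\|=O(r)$, a Taylor expansion of (5) gives
$$G_j^{-1}\xi_j+W_jy+w_jG_j^{-1}W_j^{-1}\nu+b_je_j\approx0.\tag{11}$$
Multiply by $16G_j$, sum over $j$, and use $\xi_1+\xi_2=y$ together with (10):
$$16(\nu^{\mathsf T}y)\begin{pmatrix}20\\20\\24\end{pmatrix}+w_1\begin{pmatrix}1\\1/9\\2/5\end{pmatrix}+b_1\begin{pmatrix}10\\2\\6\end{pmatrix}+w_2\begin{pmatrix}1/9\\1\\2/5\end{pmatrix}+b_2\begin{pmatrix}2\\10\\6\end{pmatrix}\approx0.\tag{12}$$
Inner products with $(3,3,-5)$ and $(1,-1,0)$ remove the first term:
$$(\tfrac43w_1+6b_1)+(\tfrac43w_2+6b_2)\approx0,\qquad(\tfrac89w_1+8b_1)-(\tfrac89w_2+8b_2)\approx0.$$
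By (6), in one of these two relations the four terms are all nonnegative or all nonpositive. Hence $w_j\approx0$ and $b_j\approx0$ for both firms.

Now (12) gives $\nu^{\mathsf T}y\approx0$, and (11) gives $y^j\approx y$. Thus $\rho_j\approx0$. Finally, $\xi_j\approx-G_jW_jy$ and $y_3\approx-(y_1+y_2)/2$, so
$$\xi_{11}\approx5y_1-3y_2,\qquad\xi_{22}\approx5y_2-3y_1.$$
Therefore $t_1\approx t_2$, which proves (2). ∎

### B.3 Missing proofs of Sections 5 and 6

**Proof of Lemma 5.** Only the at most $2^d$ roundings of $x$ contribute to $V$ and its derivatives at $x$, and their weights sum to one. This gives the bounds.

The condition that $a+f(a)$ stays in the grid gives $f_j(a)\le0$ for $a_j\ge N$, and $f_j(a)\ge0$ for $a_j\le1$. This gives the signs.

Any two roundings of $x$ are at distance at most one in the maximum norm, also after clipping. So their values are never opposite unit vectors. If none of the values is zero, there is no cancellation and $\|V(x)\|_1=1$. ∎

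**Proof of Lemma 6.** Expanding the squares gives
$$\varphi_j=\tfrac12\|U\|^2-\langle a,u-u'\rangle+\tfrac12\|a\|^2-\rho_ja_\ell.$$
The linear part of $a=(a_1,\dots,a_\ell)$ has operator norm at most $\alpha$. This proves the Hessian bound. For small $\alpha$, it also shows that $\Psi_j$ is $\frac12$-strongly convex in $U$ and has an $O(1)$-Lipschitz gradient.

Fix $\xi_j$. Define $U^*$ by running the program, setting $u_l=a_l^+$ and $u_l'=(-a_l)^+$ in order. This point is feasible, and every term of $\Psi_j$ vanishes there. Since $\Psi_j\ge0$ for $U\ge0$, the point $U^*$ minimizes $\Psi_j(\xi_j,\cdot)$. Moreover,
$$\nabla_{\xi_j}\Psi_j(\xi_j,U^*)=0,\qquad a_\ell(\xi_j,U^*)=-w_j.$$

As a function of $U$, the term $-\rho_ja_\ell$ is affine, with gradient of norm at most $\alpha|\rho_j|$. By strong convexity, the minimizer of $\varphi_j(\xi_j,\cdot)$ satisfies $\|U-U^*\|\le2\alpha|\rho_j|$. At this minimizer,
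$$\nabla_{\xi_j}\varphi_j=\nabla_{\xi_j}\Psi_j-a_\ell\nabla\rho_j-\rho_j\nabla_{\xi_j}a_\ell=w_j\nabla\rho_j+O(\alpha|\rho_j|).$$
The implied constant is absolute, so for small $\alpha$ the error has norm at most $\alpha_0|\rho_j|$. ∎
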